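# Hidden Temperature: What Spherical Denoising Samples When the Denoiser Is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

LLaCO generates a block of tokens by repeatedly moving toward the normalized mean of its $K$ most probable token directions. We ask which distribution this procedure samples when the denoiser is exact. For $V$ nearly orthogonal tokens and a target within a constant factor of uniform, we prove that, as $V\to\infty$ and the steps shrink, the positions become independent and each is sampled at temperature
$$T=\frac12-\frac{\ln\ln V}{\ln K},$$
whenever this has a positive limit. Normalization supplies the first term and truncation the second. A coarse schedule rounds the temperature up to the square root of the logarithmic rank retention at its next evaluation. For the stochastic counterpart of the sampler, we remove every assumption on the target. Its output is within $9\sqrt{1+H}$ nats of the temperature-$1/2$ distribution, where $H$ is the output entropy. The resulting order $\sqrt{\ln V}$ is sharp, and no other temperature attains it.

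## 1 Introduction

Continuous diffusion language models refine several positions together, so that dependent tokens can be generated in parallel. Jia et al. [1] build LLaCO on an analysis of token competition during *noising*, and pace their sampler by the logarithmic rank retention $Q_{\log}$. Their reverse update is exact when its clean-direction estimate equals the true token direction.

Under an uncertain posterior, however, the mean token direction is a short vector. LLaCO truncates the posterior and rescales this vector to unit length, which can multiply the velocity by about $\sqrt K$. The effect on the output distribution has not been determined.

In this paper, we analyze competition during *denoising*. A leading token attracts the state and thereby extends its own lead. This feedback starts at a sharp time, before the positions can influence one another, and that time equals the sampling temperature. Our contributions are as follows.

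- We determine the limiting output law of spherical denoising in total variation, including its dependence on normalization, truncation and the schedule (Sec. 3.2).
- We show that this law loses all dependence within a block, however many steps are used, and that $Q_{\log}$ measures squared temperature (Secs. 3.2 and 3.3).
- We treat peaked targets: Zipf's law for the deterministic sampler, and every target for its stochastic counterpart (Sec. 3.4).

## 2 Related Work

### 2.1 Modified Denoising Updates

Diffusion-LM [2] clamps its prediction to one embedding. Deschenaux and Gulcehre [3] truncate a spherical velocity to its top $k$ tokens. They note that this departs from the exact flow, and observe that low-temperature sampling approaches the accuracy of top-1 decoding. Zhang et al. [4] find that sharpening makes positions settle earlier with little gain in coordination. Oba et al. [5] introduce a temperature deliberately through a tempered bridge. We derive the temperature that arises when none is requested.

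### 2.2 Guarantees for Diffusion Samplers

Discretization bounds such as [6] concern the posterior-mean drift, from which the normalized drift is far. ConvergeFlow [7] proves that a class of inexact flows converges to some token, but its theorem does not identify the law of that token. Tang et al. [8] use an exact denoiser to measure sampler bias in discrete diffusion.

### 2.3 Gaussian Extremes

A Gaussian token posterior is a random energy model [9], a connection used for diffusion by Biroli et al. [10]. It is classical that its squared weights condense at half the usual inverse temperature. We combine this fact with the Gumbel-max identity and normal comparison [11]. The new part is the analysis of the sampler's feedback. Section 3.4 builds on stochastic localization [12], used for text in [13], and on an entropy bound for selection bias in the spirit of [14].

## 3 Theoretical Analysis

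### 3.1 Spherical Denoising

**Noising.** Let $u_1,\dots,u_V\in\mathbb R^d$ be unit token directions, and let $m$ be a unit mask direction orthogonal to them. A block of $B$ tokens has target law $\mu$ on $[V]^B$, with marginals $\mu^1,\dots,\mu^B$. Following [1], each position is noised independently:
$$s_\gamma=\operatorname{SLERP}(u_i,z;\gamma),\qquad z=\operatorname{normalize}(n+\lambda m).$$
Here $n$ is uniform on the sphere, $\lambda\in\{0,1\}$, and SLERP travels the fraction $\gamma$ of the geodesic. LLaCO uses $\lambda=1$.

Write $L=\ln V$ and $D=(1+\lambda)d$. Define $b$ by $V\bar\Phi(b)=1$, where $\bar\Phi$ is the Gaussian tail, so that $b^2\sim2L$. We measure denoising time by $t\in[0,1]$, with
$$\gamma(t)=1-\frac{2bt}{\pi\sqrt D}.$$
Proposition 1 shows that this interval spans the whole range of $Q_{\log}$.

**Reverse update.** Take a grid $0=t_0<\dots<t_{N-1}=1$, put $\gamma_k=\gamma(t_k)$, and start each position at an independent endpoint $z$. At step $k$, let $p$ be the exact posterior marginal of a position given the whole block state. Let $\mathcal T$ index its $K$ largest entries, where $2\le K\le V$. The update is
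$$\bar u=\frac{\sum_{j\in\mathcal T}p_ju_j}{\sum_{j\in\mathcal T}p_j},\qquad s_{k+1}=\operatorname{SLERP}\left(s_k,\frac{\bar u}{\|\bar u\|};\ \|\bar u\|^{2-q}\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)\right).\tag{1}$$
The choice $q=2$ is LLaCO's update. The choice $q=1$ keeps the length of $\bar u$ and so isolates truncation. The last evaluation outputs $\arg\max p$ at each position. We call the resulting law $\nu$.

**Geometry.** All limits are as $V\to\infty$, under
$$\epsilon:=\max_{i\ne j}|u_i^\top u_j|\le\frac1{KL^4},\qquad d\ge KL^4.\tag{2}$$
Independent uniform directions in $m^\perp$ satisfy (2) with high probability once $d\ge6K^2L^9$. Thus $d$ may be polylogarithmic in $V$ when $K$ is.

### 3.2 The Temperature Law

For a token distribution $\mu$, write $\mu^{[T]}_j\propto\mu_j^{1/T}$ for its version at temperature $T$.

**Theorem 1 (Temperature and independence).** *Fix $B$, $M$ and $q\in\{1,2\}$. Assume (2), that $|\ln(V^B\mu(x))|\le M$ for every block $x$, and that $\ln\ln V/\ln K\to\alpha<1/q$. Put $t_*=1/q-\alpha$, and consider either of the following grids.*

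- *Fine: the largest step tends to zero. Set $T=t_*$.*
- *Coarse: the grid is fixed and avoids $t_*$. Let $T$ be its first point above $t_*$.*

*If $T<1$, then*
$$\Big\|\nu-\bigotimes_{a=1}^B(\mu^a)^{[T]}\Big\|_{\rm TV}\longrightarrow0.$$
*With probability tending to one, the leading tokens at every evaluation with $t_k\ge T$ are the output tokens* (Appendices A.1–A.4).

**Mechanism.** Before feedback matters, the $i$-th largest posterior weight is roughly $i^{-t}$ times the largest. The leader therefore receives about the fraction $K^{t-1/q}$ of the full velocity. Full velocity changes a logit at a rate of order $\ln V$, so feedback starts when $K^{1/q-t}\approx\ln V$, that is, at $t=t_*$.

At time $t$, the initial noise acts as Gumbel noise of scale $t$ on the target logits. The token that is locked in is thus a sample at temperature $t$. Each posterior is still diffuse at that time, so it carries almost no information to the other positions.

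**Lost dependence.** Split the vocabulary into two equal classes and take $B=2$. Spread mass $0.99$ uniformly over pairs in the same class, and mass $0.01$ over the others. Under Theorem 1, the generated classes agree with probability tending to $1/2$, on arbitrarily fine grids.

Jia et al. report that larger blocks reduce accuracy and that further steps do not restore it [1, Table 2]. Theorem 1 gives a mechanism for such behavior that involves no estimation error.

### 3.3 Retention as Squared Temperature

Let $r(\gamma)$ be the cosine rank of the source token during noising. The statistic of [1] is
$$Q_{\log}(\gamma)=\mathbb E\left[1-\frac{\ln((1+r(\gamma))/2)}{\ln((1+r(1))/2)}\ \middle|\ r(1)>1\right].$$

**Proposition 1 (Limit of logarithmic retention).** *Under (2), $Q_{\log}(\gamma(t))\to t^2$ for every $t\in(0,1)$* (Appendix A.5).

The temperature is therefore $\sqrt{Q_{\log}}$ at the moment of decision. Equal spacing in limiting retention gives $t_k=\sqrt{k/(N-1)}$. Substituting this grid in Theorem 1 yields the following.

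**Corollary 1 (Step count).** *In the setting of Theorem 1, take this grid with $q=2$ and fixed $N\ge3$. If $(N-1)t_*^2$ is not an integer, then*
$$T=\sqrt{\frac{\lceil(N-1)t_*^2\rceil}{N-1}}.$$

With four evaluations, $T=1/\sqrt3$ for every admissible $K$, and the second evaluation already determines the output. On fine grids, at least three quarters of the retention scale is traversed after the tokens are decided.

### 3.4 Peaked Targets

**Zipf's law.** A dominant token can be selected at the very first step.

**Proposition 2 (Greedy collapse).** *Assume (2), $B=1$, $q=2$, a fixed grid, and $\mu_j\propto1/j$. Then $\nu_1\to1$, although $\mu_1\sim1/\ln V$* (Appendix A.6).

**Arbitrary targets.** For one position and orthonormal directions, stochastic localization runs $dy=p\,d\tau+dW$, where $p_j\propto\mu_je^{y_j}$ and $W$ is Brownian motion in $\mathbb R^V$. It samples $\mu$ exactly. Normalizing its clean-direction estimate gives
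$$dy=\frac{p}{\|p\|_2}\,d\tau+dW,\qquad y(0)=0.\tag{3}$$

**Theorem 2 (Temperature one half for every target).** *For every $V$ and $\mu$, the vector $p$ in (3) converges almost surely to a point mass at a token $J$. The law $\nu$ of $J$, with Shannon entropy $H(\nu)$, satisfies*
$$\mathrm{KL}\big(\nu\,\|\,\mu^{[1/2]}\big)\le9\sqrt{1+H(\nu)}.$$
*The supremum of the left side over $\mu$ is $\Theta(\sqrt{\ln V})$. For each fixed positive $T\ne1/2$, the supremum of $\mathrm{KL}(\nu\|\mu^{[T]})$ is $\Omega(\ln V)$* (Appendix A.7).

## 4 Conclusion

Normalizing and truncating the clean-direction estimate change the distribution being sampled. In the high-entropy regime, they lower the temperature by an explicit amount and make the positions of a block independent. Refining the schedule removes neither effect.

## Limitations

Theorem 1 is asymptotic. LLaCO's pretrained embeddings do not satisfy (2), so the formula is not a numerical prediction for the released model. We read out when retention saturates, and omit LLaCO's curve fit, density floor and any later evaluations. Theorem 2 concerns the stochastic sampler, and its analogue for (1) with arbitrary targets remains open.

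## A Details of Theoretical Analysis

Appendices A.1–A.4 prove Theorem 1, and Appendices A.5–A.7 prove the remaining statements in order.

At each position, write $n=g/\|g\|$ with $g$ standard Gaussian, and set
$$Z_j=u_j^\top g,\qquad X_j=b(Z_j-b),\qquad\Delta_k=t_{k+1}-t_k.$$
With high probability (w.h.p.), $\max_j|Z_j|\le b+1$. The density of $X_j$ is
$$\frac{1+o(1)}V\,e^{-x-x^2/(2b^2)},\tag{4}$$
uniformly in $x$. Also $V\Pr(X_j>x)\sim e^{-x}$ for $x=o(b)$.

### A.1 Reduction to Token Competition

**Lemma 1.** *For any target, w.h.p. and uniformly in $j,k$, the log-likelihood of token $j$ at step $k$ equals $t_k(X_j+\xi_j(k))+o(1)$, up to a term independent of $j$. Here $\xi(0)=0$ and*
$$\xi_j(k+1)=\xi_j(k)+\Lambda_k\Delta_kv_j(k),\qquad v_j=\frac{p_j\mathbb I\{j\in\mathcal T\}}{\|p_{\mathcal T}\|_q},\tag{5}$$
*where $\Lambda_k=(1+o(1))b^2$ does not depend on $j$. In particular, $L\le\Lambda_k\le3L$.*

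**State update.** Put $y_j=\sqrt D\,u_j^\top s$. Initially $y_j=(1+O_P(d^{-1/2}))Z_j$, with a common factor. Suppose $\max_j|y_j|\le4b$ through step $k$. We have
$$\Big\|\sum_{j\in\mathcal T}p_ju_j\Big\|^2=(1+O(K\epsilon))\|p_{\mathcal T}\|_2^2.$$
Hence $\|\bar u\|^{1-q}\bar u$ is a scalar $1+o(1)$ times $\sum_jv_ju_j$. The cosine between $s_k$ and $\bar u$ is $O(b\sqrt{K/D})=o(1)$.

SLERP through a fraction $\varsigma$ of an angle $\theta$ has coefficients $\sin((1-\varsigma)\theta)/\sin\theta$ and $\sin(\varsigma\theta)/\sin\theta$. Since $\theta=\pi/2+o(1)$,
$$s_{k+1}=\Big(1+O\big(b\Delta_k/\sqrt D\big)\Big)s_k+\frac{\Lambda_k\Delta_k}{b\sqrt D}\sum_jv_ju_j,$$
which defines $\Lambda_k=(1+o(1))b^2$. Summing over steps and using $\|v\|_1\le\sqrt K$ gives
$$by_j(k+1)=bZ_j+\xi_j(k+1)+O\big(b^3/\sqrt D+b^2\epsilon\sqrt K\big).$$
The error is $o(1)$ by (2). As $\xi_j\le(1+o(1))b^2$, the bound $|y_j|\le4b$ persists.

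**Likelihood.** In polar coordinates about $u_j$, noising multiplies the angle by $\gamma$. Let $\varphi_j=\angle(s,u_j)$ and $\sigma_j=\sin(\varphi_j/\gamma)/\sin\varphi_j$. An endpoint density $f$ gives the likelihood $\gamma^{-1}f(z_j)\sigma_j^{d-2}$, where $z_j$ is the endpoint that produces $s$ from $u_j$.

For $\lambda=1$, we have $z=\operatorname{SLERP}(m,n;1/2)$, so the same formula gives $f(z)\propto(m^\top z)_+^{d-2}$. Moreover $m^\top z_j=\sigma_jm^\top s$, and $m^\top s$ stays positive under (1). For both values of $\lambda$, the likelihood is thus proportional to $\sigma_j^{(1+\lambda)(d-2)}$.

With $\psi_j=\arcsin(y_j/\sqrt D)$,
$$\sigma_j=\frac{\cos\big((\psi_j-bt/\sqrt D)/\gamma\big)}{\cos\psi_j}.$$
Taylor expansion gives the log-likelihood $tby_j-t^2b^2/2+O(b^3/\sqrt D)$. This proves Lemma 1. ∎

### A.2 Extremes of the Initial Noise

We use the normal comparison inequality [11, Sec. 4.2]. For jointly Gaussian standard variables $Y_i$ with correlations at most $\bar\epsilon\le1/2$ in absolute value,
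$$\Big|\Pr(Y_i\le x_i\ \forall i)-\prod_i\Phi(x_i)\Big|\le C_0\bar\epsilon\sum_{i<j}\exp\Big(-\frac{x_i^2+x_j^2}{2(1+\bar\epsilon)}\Big),\tag{6}$$
with $C_0$ absolute. Order the $X_j$ decreasingly, and define the nonincreasing function
$$R(t)=\Big(\sum_{i\le K}e^{qt(X_{(i)}-X_{(1)})}\Big)^{1/q}.$$

**Lemma 2.**

(a) *If $0\le x\le b$ and $V\bar\Phi(x)\to\infty$, then $\#\{j:Z_j>x\}=(1+o_P(1))V\bar\Phi(x)$. Also $|X_{(1)}|=O_P(1)$.*

(b) *In the setting of Theorem 1, $R(t)/L$ tends in probability to $\infty$ for fixed $0\le t<t_*$, and to $0$ for fixed $t>t_*$.*

(c) *Given $T,\zeta>0$ and $M$, there are $C$ and $\eta\in(0,1/3]$ with the following property for large $V$. For every token law $\mu$ with $\ell_i:=\ln(V\mu_i)\in[-M,M]$, and every $j$, the event*
$$\mathcal E_j=\{|X_j|\le C,\quad\ell_j+TX_j\ge\ell_i+TX_i+4\eta\ \ \forall i\ne j\}$$
*has probability at least $(1-\zeta)\mu_j^{[T]}$.*

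**Proof of (a).** By (6), two exceedance indicators have covariance $O(\epsilon L)\bar\Phi(x)^2$. Chebyshev's inequality gives the count, and hence the lower bound on $X_{(1)}$. A union bound gives the upper bound.

**Proof of (b).** If $t<t_*$, choose $A$ with $\alpha<1/A<1/q-t$. Then $i=\lceil L^A\rceil\le K$ for large $V$. By (a), $X_{(i)}\ge-\ln(2i)$ w.h.p., so
$$R(t)\ge i^{1/q}(2i)^{-t}e^{-tX_{(1)}}\gg L.$$

Now let $t>t_*$. By monotonicity we may assume $qt\ne1$. On the event $X_{(1)}\le C$,
$$\sum_{i\le K}e^{qtX_{(i)}}\le K^{1-qt}+\sum_je^{qtX_j}\mathbb I\{-\ln K<X_j\le C\}.$$
By (4), the last sum has mean at most $2\int_{-\ln K}^Ce^{(qt-1)x}dx$. Therefore $R(t)=O_P(1+K^{1/q-t})=o_P(L)$.

**Proof of (c).** Condition on $X_j=x\in[-C,C]$. The event requires $X_i\le x_i:=x+(\ell_j-\ell_i-4\eta)/T$ for all $i\ne j$. After conditional standardization, the $Z_i$ have correlations at most $2\epsilon$ and thresholds $b+(x_i+O(\epsilon L))/b$. The error in (6) is $O(\epsilon V^2e^{-b^2})=O(\epsilon L)$. The conditional probability is thus, uniformly,
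$$\exp\big(-Se^{-x+(4\eta-\ell_j)/T}\big)+o(1),\qquad S=\frac1V\sum_ie^{\ell_i/T}.$$
Integrating the main term against $e^{-x}dx/V$ over the whole line gives $e^{-4\eta/T}\mu_j^{[T]}$. The relative contribution of $|x|>C$ tends to zero as $C\to\infty$, uniformly in $j$ and $\mu$. Choose $\eta$ small and $C$ large, and apply (4). ∎

### A.3 Averaging over Other Positions

At position $a$, put $E_j^a(t)=\exp(tbZ_j^a-t^2b^2/2)$. This is proportional to $e^{tX_j^a}$.

**Lemma 3.** *Fix $t'<1$ and let $c_0=(1-t')^2/2$. W.h.p., $E_j^a(t)\le V^{1-c_0}$ for all $a$, $j$ and $t\le t'$. For a set $I$ of positions and a deterministic $f:[V]^I\to[0,1]$ with average $\bar f$,*
$$\sup_{0\le t\le t'}\Big|V^{-|I|}\sum_xf(x)\prod_{a\in I}E^a_{x_a}(t)-\bar f\Big|\to0$$
*in probability, at a rate independent of $f$.*

**Proof.** When $Z_j\le b+1$, we have $E_j(t)\le V^{2t-t^2+o(1)}$, which gives the first claim. We may therefore replace $E_j$ by $\tilde E_j=E_j\mathbb I\{Z_j\le b+1\}$. These variables satisfy
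$$\mathbb E\tilde E_j\ge1-V^{-c_0},\qquad\mathbb E[\tilde E_i\tilde E_j]\le e^{b^2\epsilon}+V^{1-c_0}\mathbb I\{i=j\}.$$
The noise at different positions is independent, so at each fixed $t$ the mean squared error is $O(\epsilon L+V^{-c_0})=O(L^{-3})$. Apply Chebyshev's inequality on a net of spacing $L^{-2}$. Between net points, w.h.p. each $E_j$ changes by a factor $1+O(1/L)$. ∎

### A.4 Proof of Theorem 1

Let $w^a$ be the likelihood vector at position $a$, normalized to sum to one. By Lemma 1, the posterior there satisfies
$$p_j\propto\exp\big(\tilde\ell_j+t_k(X_j+\xi_j)+o(1)\big),\qquad e^{\tilde\ell_j}=\sum_{x:\,x_a=j}V^B\mu(x)\prod_{a'\ne a}w^{a'}_{x_{a'}}.\tag{7}$$
Both $\tilde\ell_j$ and $\ell_j=\ln(V\mu^a_j)$ always lie in $[-M,M]$.

**Choice of window.** Fix $\zeta>0$ and take $C,\eta$ from Lemma 2(c). Put $C_1=C+(4M+2)/T$, and call $j$ a *contender* if $X_j\ge-C_1$. There are $O_P(1)$ contenders. Take $t'=(1+T)/2$ in Lemma 3, and fix
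$$0<\delta<\min\{T/2,\ (1-T)/2,\ \eta/(2C_1),\ c_0/7\}.$$
The *window* consists of the grid points in $[T-\delta,T+\delta]$. For a coarse grid, shrink $\delta$ until the window is $\{T\}$. For either grid there is $c>0$ such that, for large $V$:

- all points before the window are at most $t_*-c$;
- the steps that start at window points above $t_*+c$ have total length at least $c$.

**Before the window.** While $\max_j\xi_j\le1$, Eq. (7) gives $v_j=O(1/R(t_k))$. By (5) and Lemma 2(b), the accumulated displacement is $O(L/R(t_*-c))=o_P(1)$. By induction, $\max_j\xi_j=o_P(1)$ at the first window point, at every position.

**Decoupling.** At every window point, $\max_j\xi_j\le6\delta L+o_P(1)$. Also $\|\xi\|_2\le3L$, since $\|v\|_2\le1$. Thus at most $9L^4$ tokens have $\xi_j>1/L$. Their total contribution to $V^{-1}\sum_jE_je^{t_k\xi_j}$ is $O(L^4V^{6\delta-c_0})=o(1)$. Every other term differs from $E_j/V$ by a factor $1+o(1)$.

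Lemma 3 with $f=1$ now gives $\|w^a-E^a/V\|_1=o_P(1)$ throughout the window. The contenders at position $a$ are independent of the other positions' initial noise. We may therefore apply Lemma 3 to each contender $j$, with $f$ the restriction of $e^{-M}V^B\mu$ to $x_a=j$. This yields
$$\tilde\ell_j=\ell_j+o_P(1)\tag{8}$$
for all contenders, uniformly over the window.

**Selection.** Suppose $\mathcal E_J$ holds at this position. Then $X_j-X_J\le2M/T$ for all $j$. Throughout the window, for $j\ne J$,
$$\tilde\ell_J-\tilde\ell_j+t_k(X_J-X_j)\ge3\eta-o_P(1).\tag{9}$$
For contenders, this follows from (8) and $|X_J-X_j|\le2C_1$. For other tokens, it follows from $t_k(X_J-X_j)\ge2M+1$.

We claim that $p_j\le e^{-\eta}p_J$ for all $j\ne J$ at every window point. If this holds at the earlier window points, then $v_j\le e^{-\eta}v_J$ there. So $\xi_J-\xi_j$ has not decreased from its value $o_P(1)$ at the start of the window. Equations (7) and (9) give the claim at the current point.

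The same bound on $\xi_J-\xi_j$ gives $p_j/p_J=O(e^{t_k(X_j-X_{(1)})})$. Hence $v_J\ge c'/R(t_k)$ for a constant $c'>0$. At the first point after the window, Lemma 2(b) yields
$$\min_{j\ne J}(\xi_J-\xi_j)\ge\frac{(1-e^{-\eta})cc'L}{R(t_*+c)}-o_P(1)\longrightarrow\infty.$$

**After the window.** By (7),
$$\ln(p_J/p_j)\ge-2M+t_k(\xi_J-\xi_j-2M/T)-o(1)>0.$$
Thus $v_J\ge v_j$, and the displacement gap cannot decrease. By induction, $J$ leads at every remaining evaluation.

**Output law.** The events $\mathcal E^a_j$ are disjoint in $j$ and independent across positions. Outside one event of probability $o(1)$, the output equals $x$ on $\bigcap_a\mathcal E^a_{x_a}$, simultaneously for all $x$. That intersection has probability at least $(1-\zeta)^B\prod_a(\mu^a)^{[T]}_{x_a}$. The total variation distance is therefore at most $B\zeta+o(1)$, and so is the probability that a leader changes after time $T$. Let $\zeta\to0$. ∎

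### A.5 Proof of Proposition 1

For source $i$, the angle to the endpoint is $\theta=\pi/2+o_P(1)$. The noised state is proportional to $z+u_i\sin((1-\gamma)\theta)/\sin(\gamma\theta)$. Hence $j$ outranks $i$ exactly when $Z_j>Z_i+(1+o_P(1))bt$, with the error uniform in $j$.

Since $Z_i=O_P(1)$, Lemma 2(a) at the levels $(t\pm\delta)b$, for arbitrarily small $\delta$, gives $r(\gamma)=V^{1-t^2+o_P(1)}$. At the level $\delta b$ it gives $r(1)=V^{1-o_P(1)}$. The quantity averaged in $Q_{\log}$ lies in $[0,1]$ and converges to $t^2$ in probability. ∎

### A.6 Proof of Proposition 2

At $t_0=0$, we have $v_1\ge\sqrt6/\pi$ and $v_j\le v_1/j$. Therefore
$$v_1-v_2\ge\tfrac13,\qquad v_1-v_j\ge0.51\quad(j\ge3).\tag{10}$$
Suppose (10) holds at all steps before $k\ge1$, and put $h=bt_k\asymp\sqrt L$. Markov's inequality gives $\sum_jj^{-1}e^{hZ_j}\le L^2e^{h^2/2}$ w.h.p. Since $Z_1,Z_2=O_P(1)$, Lemma 1 yields
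$$\sum_{j\ge2}\frac{p_j}{p_1}\le e^{-(1/3-o_P(1))h^2}+L^2e^{-(0.01-o_P(1))h^2}\longrightarrow0.$$
So $p_1\to1$, and (10) holds at step $k$. Induction over the finitely many steps completes the proof. ∎

### A.7 Proof of Theorem 2

Discard tokens of zero probability. Write $v=p/\|p\|_2$ and $\rho=\mu^{[1/2]}$, and let $e_j$ be the coordinate vectors.

**Convergence.** Itô's formula gives $dp_j=p_j(e_j-p)^\top(dy-p\,d\tau)$. The drift of $\|p\|_2^2$ is therefore
$$2\big(\|p\|_2^{-1}-1\big)\Big(\sum_jp_j^3-\|p\|_2^4\Big)+\sum_jp_j^2\|e_j-p\|_2^2.$$
The first term is nonnegative by Cauchy–Schwarz. So $\|p\|_2^2$ is a bounded submartingale, which converges and has an integrable drift. The second term is continuous and vanishes only at the vertices of the simplex, so the limit is $1$. By continuity of paths, $p\to e_J$ for some $J$.

**Growth of the normalizer.** Let $F=\frac12\ln\sum_j\rho_je^{2y_j}$. Then $F(0)=0$ and $v_j=\sqrt{\rho_j}\,e^{y_j-F}$. Itô's formula gives
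$$dF=\Big(1+\sum_jv_j^3-\sum_jv_j^4\Big)d\tau+dG,\qquad dG=\sum_jv_j^2\,dW_j.$$
Hence $F(\tau)\ge\tau+G(\tau)$, where $d\langle G\rangle\le d\tau$.

Put $U_j=\int_0^\tau v_j$, so that $y_j=U_j+W_j$. Then $\frac d{d\tau}(1-e^{-U_j})=\sqrt{\rho_j}\,e^{W_j-F}$. Since $U_J\to\infty$,
$$\rho_J^{-1/2}\le\int_0^\infty e^{W_J-G-\tau}\,d\tau.$$

**Entropy bound.** For $0<\delta<1/2$, put $\beta=1-2\delta$ and
$$A=2\delta\sup_\tau(-G-\delta\tau),\qquad A_j=2\beta\sup_\tau(W_j-\beta\tau).$$
By the maximal inequality for exponential supermartingales, each of these variables exceeds $x$ with probability at most $e^{-x}$. Substituting them in the integral gives
$$\ln(1/\rho_J)\le A_J/\beta+A/\delta+2\ln(1/\delta).\tag{11}$$
Moreover,
$$\mathbb EA_J\le\sum_j\int_0^\infty\min(\nu_j,e^{-x})\,dx=1+H(\nu).$$
Set $h=\sqrt{1+H(\nu)}\ge1$ and $\delta=1/(2+2h)$. Taking expectations in (11) and subtracting $H(\nu)$ gives
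$$\mathrm{KL}(\nu\|\rho)\le3+3h+2\ln(2+2h)\le9h.$$

**Sharpness.** We use the following consequence of data processing. For any law $\omega$ and any set $S$,
$$\mathrm{KL}(\nu\|\omega)\ge\nu(S)\ln(1/\omega(S))-\ln2.\tag{12}$$
Choose $\mu$ so that $\rho$ spreads mass $e^{-\sqrt L}$ uniformly over $S=\{2,\dots,V\}$. At $\tau_1=L/8$, the average of $e^{2W_j}$ over $S$ has mean $e^{2\tau_1}$ and relative variance $O(V^{-1/2})$. Since $y_j\ge W_j$, w.h.p. $F(\tau_1)\ge\tau_1-\sqrt L/2-1$.

With probability $\bar\Phi(\sqrt8)$, we have $W_1(\tau_1)\le-\sqrt L$. As $U_1(\tau_1)\le\tau_1$, the two events together imply $v_1(\tau_1)\le e^{1-\sqrt L/2}$. Restart the process at $\tau_1$, with $\rho_j$ replaced by $v_j(\tau_1)^2$. By (11) with $\delta=1/4$, the conditional probability of $J=1$ tends to zero.

Thus $\nu(S)\ge\bar\Phi(\sqrt8)-o(1)$, and (12) gives $\mathrm{KL}(\nu\|\rho)=\Omega(\sqrt L)$. The matching upper bound follows from $H(\nu)\le L$.

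**Other temperatures.** Choose $\theta$ strictly between $T$ and $1/2$, and take $\mu\propto(V^\theta,1,\dots,1)$. For $S$ equal to either $\{1\}$ or its complement, and some $c>0$,
$$\mu^{[T]}(S)\le V^{-c},\qquad\mu^{[1/2]}(S^c)\le V^{-c}$$
for large $V$. The entropy bound and (12) force $\nu(S^c)\to0$. A second application of (12) gives $\mathrm{KL}(\nu\|\mu^{[T]})\ge(c-o(1))L$. ∎
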